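# On the limits of averaging the best samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-shot evolution strategy evaluates $\lambda$ points of the unit ball of $\mathbb R^d$ and returns the plain average of the $\mu$ best, with $\mu$ fixed in advance. Meunier et al. proved that uniform sampling has regret $O(1/\lambda)$ on the sphere function at every fixed selection rate $\mu/\lambda<(1-\epsilon)^d$, where $\epsilon$ bounds the norm of the optimum. We determine what a better sampling can gain if it has to handle all convex quadratics of condition number at most $\kappa>1$. For $d\ge2$, $0<\epsilon<1$ and finite $\kappa$, the supremum of the selection rates at which the regret can vanish, over all random or deterministic samples, is exactly $(1-\epsilon)^d\kappa^{-(d-1)/2}$. For i.i.d. samples and $d\geq3$, we find the optimal constant in front of $1/\lambda$. If either the margin $1-\epsilon$ or the bound $\kappa$ is removed, the best worst-case regret with i.i.d. samples becomes $\Theta(\lambda^{-2d/(d^2-d+2)})$, barely better than the $\lambda^{-2/d}$ of a single parent.

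## 1 Introduction

Evolution strategies usually recombine a fixed fraction of their population. Meunier, Chevaleyre, Rapin, Royer and Teytaud [1] justified this for one generation on the sphere function. With uniform samples in the unit ball, an optimum of norm at most $\epsilon$, and $\mu=\lfloor c\lambda\rfloor$, they obtained the regret

$$\frac{d}{d+2}\,\frac{c^{2/d-1}}{\lambda}\,(1+o(1))\qquad\text{for }0<c<(1-\epsilon)^d. \tag{1}$$

They noted that the analysis carries over to strongly convex quadratics, and asked whether the bound $\epsilon$ can be dispensed with.

Later work mostly enlarges the class of functions. Averaging has regret $O(\lambda^{-4/(d+2)})$ on each fixed $C^3$ function with a unique, interior, nondegenerate minimum [2], and importance weights give the same rate under related assumptions [3]. The lower bound of [2] is for $\mu=1$ and uniform sampling. The sampling is tuned in [4,5], again for $\mu=1$. The lower bounds of [6] count the possible outcomes of comparisons, and do not see the bias of an average.

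We prove matching bounds for the $\mu$-best average in which the sampling is optimized too. To our knowledge, they are the first of this kind for classes of quadratics. The threshold in (1) looks like an artifact of uniform sampling, and on the exact sphere function it can indeed be exceeded. However, no sampling reaches it once the Hessian may deviate from the identity, however slightly. Moreover, for $d\ge3$, a worst-case regret $O(1/\lambda)$ with i.i.d. samples requires both a margin around the optimum and a bound on the conditioning. All our lower bounds concern equal weights and a value of $\mu$ chosen before the evaluations.

## 2 Theory

The proofs rest on a conservation law: if the average of the selected points tracks the optimum, then their mean fitness cannot depend on where the optimum is. We show that very few measures obey this law for an open set of Hessians.

### 2.1 Outline

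Section 2.2 sets up the problem. Section 2.3 finds the largest admissible selection rate. Section 2.4 deduces the optimal constant in the regret. Section 2.5 treats optima that may lie on the boundary, and unbounded condition numbers.

### 2.2 Notations

The dimension $d\ge2$ is fixed. We write $\mathbb B$ for the closed unit ball, $\omega_d$ for its volume, and $B(y,r)$ for open balls. Let

$$f_{H,y}(x)=|x-y|_H^2=(x-y)^TH(x-y).$$

For $0<\epsilon\le1$ and $1\le\kappa\le\infty$, the class $\mathcal Q(\epsilon,\kappa)$ consists of the $f_{H,y}$ with $|y|\le\epsilon$, $H$ positive definite, and $\kappa^{-1}I\preceq H\preceq I$. For $\kappa>1$, let $\mathcal H_\kappa$ be the open convex cone of positive definite matrices of condition number less than $\kappa$. For finite $\kappa$, put

$$A=\kappa^{(d-1)/(2d)},\qquad c^*=\Big(\frac{1-\epsilon}{A}\Big)^d=(1-\epsilon)^d\kappa^{-(d-1)/2}.$$

Among the sublevel ellipsoids of volume $\omega_d\rho^d$ of functions in $\mathcal Q(\epsilon,\kappa)$, the extreme semi-axes are $\rho/A$ and $A\rho$.

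The samples $X_1,\dots,X_\lambda\in\mathbb B$ and the integer $\mu\in[1,\lambda]$ do not depend on $f$. The samples are sorted by increasing $f$, with ties broken at random. We set

$$\bar X_{(\mu)}=\frac1\mu\sum_{i\le\mu}X_{(i)},\qquad \Phi(f)=\mathbb E\,\frac1\mu\sum_{i\le\mu}f(X_{(i)}).$$

The regret is $\mathbb Ef(\bar X_{(\mu)})$. The minimax regret for i.i.d. samples is

$$\mathcal R_\lambda(\epsilon,\kappa)=\inf_{D,\mu}\ \sup_{f\in\mathcal Q(\epsilon,\kappa)}\ \mathbb E_{X_1,\dots,X_\lambda\sim D}\,f(\bar X_{(\mu)}),$$

where $D$ ranges over all probability measures on $\mathbb B$. In limits, $\lambda$ may run over any infinite set of integers. The symbols $\lesssim$ and $\asymp$ refer to large $\lambda$, with constants independent of $\lambda$ and $f$.

**Selections.** Let $\nu$ be a locally finite measure of mass greater than $t>0$, and let $\tau=\inf\{s:\nu(f\le s)\ge t\}$. A *$t$-selection* is a measure $\pi$ of mass $t$ with $\nu|_{\{f<\tau\}}\le\pi\le\nu|_{\{f\le\tau\}}$. Selections minimize $\int f\,d\pi$ among the measures $\pi\le\nu$ of mass $t$. Their mean fitness is

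$$\Psi_{\nu,t}(f)=\frac1t\int f\,d\pi=\max_s\Big[s-\frac1t\int(s-f)_+\,d\nu\Big].$$

The maximum is attained at $s=\tau$, and $\Psi_{\nu,t}$ is nondecreasing in $t$. We omit $t$ when $t=1$. If $\nu_n\to\nu$ vaguely, $\nu(\mathbb R^d)>1$ and $t_n\to1$, then for positive definite $H$,

$$\Psi_{\nu_n,t_n}(f_{H,y})\to\Psi_\nu(f_{H,y}). \tag{2}$$

Indeed, the thresholds stay bounded, and the concave functions in brackets converge pointwise, hence locally uniformly.

**Independent samples.** We recall the conditioning argument of [1,2]. Give each sample its quantile under $D$, randomized at ties. Let $T$ be the $(\mu+1)$-th smallest quantile, with $T=1$ if $\mu=\lambda$. Given $T$, the $\mu$ best points, in random order, are i.i.d. from a normalized $T$-selection of $D$. Calling its mean $m(T)$, we get

$$\mathbb Ef(\bar X_{(\mu)})=\Big(1-\frac1\mu\Big)\mathbb Ef(m(T))+\frac{\Phi(f)}\mu,\qquad\Phi(f)=\mathbb E\,\Psi_{D,T}(f). \tag{3}$$

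The quantiles are uniform on $[0,1]$, so Chernoff's bound gives

$$\mathbb P(|T\lambda/\mu-1|>\theta)\le2e^{-\theta^2\mu/4}\qquad(0<\theta\le1). \tag{4}$$

### 2.3 When the selection rate is constant

**Theorem 1.** *Let $d\ge2$, $0<\epsilon<1$ and $1<\kappa<\infty$. For each $\lambda$, let $X_1,\dots,X_\lambda\in\mathbb B$ have an arbitrary joint law, and let $\mu/\lambda\to c$. If $\mathbb Ef(\bar X_{(\mu)})\to0$ for every $f\in\mathcal Q(\epsilon,\kappa)$, then*

$$c\le c^*=(1-\epsilon)^d\kappa^{-(d-1)/2}.$$

*Conversely, if $0<c<c^*$, uniform i.i.d. samples have regret $O(1/\lambda)$, uniformly on $\mathcal Q(\epsilon,\kappa)$.*

The converse is the argument of [1]. The bound on $c$ takes three lemmas, the first of which is the conservation law. For $H=I$, the function $\Psi$ is the squared distance to a measure of [7], and the derivative used below is known in that setting [7,8].

**Lemma 2.** *For any joint law of the samples, let $\hat\nu=\frac1\mu\sum_{i\le\lambda}\delta_{X_i}$ and $y_s=y+s(y'-y)$. Then*

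$$\mathbb E\,|\Psi_{\hat\nu}(f_{H,y'})-\Psi_{\hat\nu}(f_{H,y})|\le2|y'-y|_H\int_0^1\big(\mathbb Ef_{H,y_s}(\bar X_{(\mu)})\big)^{1/2}ds.$$

*The same bound holds for $|\Phi(f_{H,y'})-\Phi(f_{H,y})|$.*

*Proof.* The function $s\mapsto\Psi_{\hat\nu}(f_{H,y_s})$ is a minimum of finitely many quadratics, one for each set of $\mu$ samples. Where it is differentiable, its derivative is that of any minimizing quadratic, namely $2(y_s-\bar X_{(\mu)})^TH(y'-y)$. Integrate and apply the Cauchy–Schwarz inequality. Finally, $\Phi=\mathbb E\Psi_{\hat\nu}$. ∎

Let $Y$ be a nonempty convex open set and $1<\kappa\le\infty$. We call a locally finite measure $\nu$ of mass greater than 1 *balanced on $\mathcal H_\kappa\times Y$* if, for each $H\in\mathcal H_\kappa$, the value $\Psi_\nu(f_{H,y})$ does not depend on $y\in Y$. No regularity of $\nu$ is assumed. The next lemma is the key step: all the ellipsoids selected by a balanced measure have the same volume.

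**Lemma 3.** *Let $d\geq2$ and let $\nu$ be balanced on $\mathcal H_\kappa\times Y$. There is $\rho>0$ such that, for all $(H,y)\in\mathcal H_\kappa\times Y$, the threshold of $f_{H,y}$ is $\tau=\rho^2(\det H)^{1/d}$ and every selection has mean $y$. In particular, $E_H=\{z:z^THz<\tau\}$ has volume $\omega_d\rho^d$.*

*Proof.* **Moments.** Write $\psi(H)=\Psi_\nu(f_{H,y})$. If $\pi$ is a selection for $(H,y)$, then $\int f_{H',y'}\,d\pi\ge\psi(H')$ on $\mathcal H_\kappa\times Y$, with equality at $(H,y)$. Differentiating in $y'$ shows that $\pi$ has mean $y$.

The function $\psi$ is an infimum of linear functions. It is therefore concave, and differentiable on a dense set. At a point $H$ of this set, differentiating in $H'$ gives

$$\int(x-y)(x-y)^Td\pi=\nabla\psi(H)=:\Sigma,$$

for every $y\in Y$ and every selection.

**The threshold does not depend on $y$.** The function $\sqrt\tau$ is 1-Lipschitz in $y$ for $|\cdot|_H$, and $\tau$ is monotone and homogeneous in $H$. Hence $\tau$ is locally Lipschitz in $(H,y)$. Fix $H$ at which $\psi$ is differentiable. For $u\in\mathbb R^d$, define

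$$Q(x,y)=\tau(y)-f_{H,y}(x),\qquad F_u(y)=\int Q(x,y)_+\,(u\cdot x)\,d\nu(x).$$

The gradient of a locally Lipschitz function vanishes almost everywhere on its zero set. By Fubini's theorem, for almost every $y$ we thus have $\nabla_yQ=0$ at $\nu$-almost every $x$ with $Q(x,y)=0$. So ties contribute nothing, and for almost every $y$ and any selection $\pi$ at $y$,

$$\nabla F_u(y)=\int\big(\nabla\tau(y)+2H(x-y)\big)(u\cdot x)\,d\pi(x)=(u\cdot y)\nabla\tau(y)+2H\Sigma u.$$

It follows that

$$\tau(y)\,u=\nabla\big[(u\cdot y)\tau(y)+2y\cdot H\Sigma u-F_u(y)\big].$$

The field $\tau u$ therefore has zero curl in the sense of distributions. Taking $u=e_i$ gives $\partial_j\tau=0$ for all $j\ne i$. Since $d\ge2$, $\tau$ is constant in $y$. By continuity, this holds for every $H$. Also $\tau(H)>0$, since otherwise every point of $Y$ would be an atom of mass at least 1.

**Dependence on $H$.** For each $H$, Fubini's theorem gives $\nu(y+\partial E_H)=0$ for almost every $y$. For those $y\in Y$, the restriction of $\nu$ to $y+E_H$ has mass 1 and mean $y$. Let $p$ be the convolution of $\nu$ with a smooth probability density supported in $B(0,\eta)$, for a small $\eta$. For all $H\in\mathcal H_\kappa$ and all $y$ at distance more than $\eta$ from the complement of $Y$,

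$$\int_{E_H}p(y+z)\,dz=1,\qquad\int_{E_H}z\,p(y+z)\,dz=0. \tag{5}$$

Fix such a $y$, and let $d\sigma=p(y+z)\,dS(z)/|2Hz|$ on $\partial E_H$. Differentiate the second identity in $y$ and integrate by parts. This gives $\int z(2Hz)^Td\sigma=I$, hence

$$\int zz^Td\sigma=\tfrac12H^{-1},\qquad\tau\,\sigma(\partial E_H)=\tfrac d2.$$

Differentiating the first identity in $H$ gives $\sigma(\partial E_H)\nabla\tau=\int zz^Td\sigma$ almost everywhere. Therefore $\nabla\log\tau=\frac1dH^{-1}=\frac1d\nabla\log\det H$, which proves the claim. ∎

We now determine the radial distribution of a balanced measure. Two classical tools are used: Darboux's equation for spherical means [9], and the moment induction from Helgason's support theorem [10], localized in the manner of [11].

**Lemma 4.** *Let $\kappa<\infty$, let $\nu$ be balanced on $\mathcal H_\kappa\times B(0,\epsilon)$, and let $\rho$ be given by Lemma 3. Then*

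$$\nu(B(0,r))=(r/\rho)^d\qquad\text{whenever }(\rho/A-\epsilon)_+<r<A\rho+\epsilon.$$

*Proof.* Take $p$ as in (5), and let $W=\mathcal H_\kappa\times B(0,\epsilon-\eta)$. By Lemma 3, the family of ellipsoids $y+E_H$ with $(H,y)\in W$ is invariant under rotations. So the average $\bar p$ of $p$ over rotations also satisfies (5). The smooth radial function $g=\bar p-1/(\omega_d\rho^d)$ then has zero integral and zero first moments on each of these ellipsoids.

Fix $(H,y_0)\in W$, and use affine coordinates in which $y_0+E_H$ is the unit ball. With $\theta=\min\{1/2,(\epsilon-\eta-|y_0|)/(A\rho)\}$, we have

$$\int_{|z|<1}g(y+z)\,dz=0,\qquad\int_{|z|<1}z\,g(y+z)\,dz=0\qquad(|y|<\theta).$$

Let $U(y,r)$ be the mean of $g$ on the sphere $S(y,r)$. We prove two facts in these coordinates.

*(a) $U(y,r)=0$ when $|y|+|r-1|<\theta$.* By the divergence theorem, the Laplacian in $y$ of the first identity gives $\partial_rU(y,1)=0$. The divergence of the second, together with the first, gives $U(y,1)=0$. Spherical means satisfy

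$$\partial_r^2U+\frac{d-1}r\,\partial_rU=\Delta_yU.$$

This is a wave equation in the time $r$, with a smooth lower-order term for $r>0$. Finite speed of propagation, forward and backward from $r=1$, proves (a).

*(b) If $g$ vanishes near the unit sphere, then it vanishes for $\big||x|-1\big|<\theta$.* Fix $\theta'<\theta$. Choose $0<\alpha<\theta-\theta'$ so that $g=0$ on $S(y,1)$ for all $|y|<\alpha$. Consider the spheres $S(y,r)$ with $|y|<\alpha$ and $|r-1|<\theta'$.

Suppose that a polynomial multiple $h$ of $g$ has zero integral on all of them. Then $h$ has zero integral on the annulus between $S(y,1)$ and $S(y,r)$. Differentiating in $y_i$, and using $h=0$ on $S(y,1)$, we get $\int_{S(y,r)}(x_i-y_i)h\,dS=0$. So $x_ih$ has the same property as $h$. Starting from (a), induction shows that $g$ is orthogonal to all polynomials on each of these spheres. This proves (b).

Let $W_0$ be the set of $(H,y)\in W$ such that $g$ vanishes near $y+\partial E_H$. It is open. It contains $(I,0)$ by (a), because $g$ is radial. It is closed in $W$ by (b), because $\theta$ is locally bounded below. Since $W$ is connected, $W_0=W$.

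The norms of the points of the boundaries $y+\partial E_H$ fill an interval with endpoints $(\rho/A-\epsilon+\eta)_+$ and $A\rho+\epsilon-\eta$. On the corresponding shell $g=0$, and moreover $\int_{B(0,\rho)}g=0$. Hence $\int_{B(0,r)}p=(r/\rho)^d$ for $r$ in this interval. Letting $\eta\to0$ proves the lemma for the radii whose sphere is $\nu$-null, and monotonicity gives the others. ∎

*Proof of Theorem 1.* We may assume $c>0$. Take a dense sequence of triples $(H_k,y_k,y_k')$ with $H_k\in\mathcal H_\kappa$, $\|H_k\|=1$ and $y_k,y_k'\in B(0,\epsilon)$. All the functions involved are at most 4 on $\mathbb B$. By Lemma 2 and dominated convergence,

$$\mathbb E\sum_k2^{-k}\,|\Psi_{\hat\nu}(f_{H_k,y_k})-\Psi_{\hat\nu}(f_{H_k,y_k'})|\to0.$$

For each $\lambda$, pick a realization at which the sum is at most its expectation. A subsequence of the resulting measures $\hat\nu$ converges weakly to a measure $\nu$ on $\mathbb B$ of mass $1/c$.

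If $c=1$, then $\Psi_{\hat\nu}(f_{H,y})\to\int f_{H,y}\,d\nu$. This limit is strictly convex in $y$, so it cannot be constant. Hence $c<1$. By (2), continuity in $(H,y)$ and homogeneity in $H$, the measure $\nu$ is balanced on $\mathcal H_\kappa\times B(0,\epsilon)$. Since it is supported in $\mathbb B$, Lemma 4 gives

$$A\rho+\epsilon\le1,\qquad\frac1c\ge\Big(A+\frac\epsilon\rho\Big)^d. \tag{6}$$

Thus $1/c\ge(A/(1-\epsilon))^d=1/c^*$.

For the converse, a sublevel ellipsoid of volume $t\omega_d$ with $t\le c^*$ has semi-axes at most $1-\epsilon$. It lies in $\mathbb B$, so $m(t)=y$ under uniform sampling. Equations (3) and (4) conclude. ∎

### 2.4 The best constant for independent samples

Lemma 4 constrains the variance of the selected points as well as their number. This is enough to solve the minimax problem to first order.

**Theorem 5.** *Let $d\ge3$, $0<\epsilon<1$ and $1<\kappa<\infty$. Then*

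$$\lim_{\lambda\to\infty}\lambda\,\mathcal R_\lambda(\epsilon,\kappa)=\min_{0<\rho\le(1-\epsilon)/A}K(\rho),$$

*where*

$$K(\rho)=\frac d{d+2}\Big(A+\frac\epsilon\rho\Big)^d\Big(\rho^2-\frac{(\rho/A-\epsilon)_+^{d+2}}{\rho^d}\Big).$$

*If $\epsilon\ge\max(1/2,2/d)$, the limit is $\frac d{d+2}(c^*)^{2/d-1}$.*

In the last case, formula (1) taken at $c=c^*$ cannot be improved by any sampling distribution, even in its constant. We first need a bound showing that the selected points cannot always be close to the optimum.

**Lemma 6.** *Let $P$ be an orthogonal projection of rank $k\geq1$. For any joint law of the samples, there is $y$ in the range of $P$ with $|y|\le\epsilon/2$ and*

$$\Phi(f_{P,y})\ge\frac{\epsilon^2}8\Big(\frac\mu{2\lambda}\Big)^{2/k}.$$

*Proof.* Draw $y$ uniformly from the ball of radius $\epsilon/2$ in the range of $P$, and let $s=\frac\epsilon2(\frac{\mu}{2\lambda})^{1/k}$. The expected number of samples with $f_{P,y}<s^2$ is at most $\lambda(2s/\epsilon)^k=\mu/2$. So the mean of $\Phi(f_{P,y})$ over $y$ is at least $s^2/2$. ∎

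Taking $P=I$ and using (3), every i.i.d. strategy satisfies

$$\sup_{f\in\mathcal Q(\epsilon,\kappa)}\mathbb Ef(\bar X_{(\mu)})\gtrsim\frac1\lambda\Big(\frac\mu\lambda\Big)^{2/d-1}. \tag{7}$$

*Proof of Theorem 5.* **Lower bound.** Consider strategies $(D_\lambda,\mu)$ with worst-case regret $O(1/\lambda)$. By (7) and $d\ge3$, the ratio $\mu/\lambda$ is bounded below. From any subsequence, extract one along which $\mu/\lambda\to c>0$ and $D_\lambda\to D$ weakly. Theorem 1 gives $c<1$.

Let $\nu=D/c$. By (2)–(4), $\Phi(f)\to\Psi_\nu(f)$ for each $f$ in the class. So $\nu$ is balanced by Lemma 2, and (6) holds. With $r_0=(\rho/A-\epsilon)_+$, Lemma 4 gives

$$\Psi_\nu(f_{I,0})\ge\frac{d}{\rho^d}\int_{r_0}^\rho r^{d+1}\,dr=\frac d{d+2}\Big(\rho^2-\frac{r_0^{d+2}}{\rho^d}\Big).$$

By (3) and (6), $\liminf\lambda\,\mathbb Ef_{I,0}(\bar X_{(\mu)})\ge\Psi_\nu(f_{I,0})/c\ge K(\rho)$.

**Upper bound.** Fix $0<\rho_-<\rho_0<\rho_+\le(1-\epsilon)/A$. Put $r_-=(\rho_-/A-\epsilon)_+$ and $r_+=A\rho_++\epsilon$. Let $D$ be the uniform law on $B(0,r_+)$, with the mass of $B(0,r_-)$ moved to the origin. (For $\mu=1$, the benefit of sampling the center was observed in [5].) Take $\mu=\lfloor(\rho_0/r_+)^d\lambda\rfloor$.

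For $\rho\in(\rho_-,\rho_+)$, a sublevel ellipsoid of volume $\omega_d\rho^d$ contains $B(0,r_-)$ and lies in $B(0,r_+)$. Under $D$, it therefore has mass $t=(\rho/r_+)^d$ and mean $y$. Moreover,

$$\Psi_{D,t}(f_{H,y})=\frac d{d+2}\Big(\rho^2(\det H)^{1/d}-\frac{\operatorname{tr}H}d\,\frac{r_-^{d+2}}{\rho^d}\Big)\le\frac d{d+2}\Big(\rho^2-\frac{r_-^{d+2}}{\rho^d}\Big),$$

because $(\det H)^{1/d}\le\operatorname{tr}H/d\le1$ and $r_-<\rho$. By (3) and (4),

$$\limsup\lambda\,\mathcal R_\lambda\le\frac d{d+2}\Big(\frac{r_+}{\rho_0}\Big)^d\Big(\rho_0^2-\frac{r_-^{d+2}}{\rho_0^d}\Big).$$

The right side tends to $K(\rho_+)$ as $\rho_-\uparrow\rho_+$. The minimum of $K$ exists, since $K(\rho)\to\infty$ as $\rho\to0$.

Finally, if $\epsilon\ge1/2$, then $K(\rho)=\frac d{d+2}(A\rho+\epsilon)^d\rho^{2-d}$ on the whole range. This decreases while $2A\rho\le(d-2)\epsilon$, which covers the range when $\epsilon\ge2/d$. The minimum is then at $\rho=(1-\epsilon)/A$. ∎

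### 2.5 Convergence without a margin or without a bound on the conditioning

The threshold $c^*$ tends to zero as $\epsilon\to1$ or $\kappa\to\infty$. The two limits lead to the same exponent.

**Theorem 7.** *Let $d\ge3$ and*

$$\gamma=\frac{2d}{d^2-d+2}=\frac2{d-1+2/d}.$$

*For $0<\epsilon<1$ and $1<\kappa<\infty$,*

$$\mathcal R_\lambda(\epsilon,\infty)\asymp\lambda^{-\gamma},\qquad\mathcal R_\lambda(1,\kappa)\asymp\lambda^{-\gamma},\qquad\mathcal R_\lambda(1,\infty)\asymp\Big(\frac{(\log\lambda)^{1-2/d}}\lambda\Big)^\gamma.$$

In this section, $\mathcal Q(\epsilon,\kappa)$ denotes any of these three classes, and $c=\mu/\lambda$. Let $\Lambda=\log\lambda$ for the third class and $\Lambda=1$ for the other two, so that the claimed rate is $(\Lambda^{1-2/d}/\lambda)^\gamma$.

**Setting for the lower bounds.** Fix a sequence of strategies $(D,\mu)$ whose worst-case regret $b^2$ is at most $2\mathcal R_\lambda$. We only need to consider the $\lambda$ for which $b^2$ is at most the claimed rate. Then $b\to0$. Also $c\to0$, by Theorem 1 applied to subclasses with arbitrarily small $c^*$.

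By (7), $b^2\gtrsim1/\lambda$ and $\mu^{1-2/d}\gtrsim\lambda^{-2/d}b^{-2}$. Since $\gamma>2/d$, the number $\mu$ is at least a positive power of $\lambda$. With $\theta=\mu^{-1/4}\to0$, the probability in (4) is eventually below $b^2/4$. As $f_{H,y}\le4\|H\|$ on $\mathbb B$, we get, for all $H\succeq0$ and $y\in\mathbb B$,

$$\Psi_{D,(1-\theta)c}(f_{H,y})-\|H\|b^2\le\Phi(f_{H,y})\le\Psi_{D,(1+\theta)c}(f_{H,y})+\|H\|b^2. \tag{8}$$

For $0\preceq H\preceq I$, this has two consequences, the second by Markov's inequality:

$$D(f\le s^2)\ge2c\ \Longrightarrow\ \Phi(f)\le s^2+b^2, \tag{9}$$

$$\Phi(f)+b^2\le s^2\ \Longrightarrow\ D(f\le2s^2)\ge c/4. \tag{10}$$

For $H$ in the closure of $\mathcal H_\kappa$ and $|y|,|y'|\le\epsilon$, Lemma 2 and the continuity of $\Phi$ give

$$|\Phi(f_{H,y})-\Phi(f_{H,y'})|\le2b\,\|H\|^{1/2}\,|y-y'|_H. \tag{11}$$

**Rescaling.** We will look at $D/c$ at a scale $s$ with $b/s\to0$. Write $x=y_\lambda+M_\lambda\xi$, where $s\|M_\lambda^{-1}\|\le1$, and let $\nu_\lambda$ be the measure $D/c$ in the coordinate $\xi$. Then $s^2f_{G,\zeta}(\xi)=f_{H,y}(x)$, with

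$$H=s^2M_\lambda^{-T}GM_\lambda^{-1},\qquad\|H\|\le\|G\|,\qquad y=y_\lambda+M_\lambda\zeta.$$

Suppose that each $(G,\zeta)\in\mathcal H_\kappa\times Y$ eventually gives $H\in\mathcal H_\kappa$ and $|y|\le\epsilon$. For fixed $G,\zeta,\zeta'$, inequalities (8) and (11) yield

$$\Psi_{\nu_\lambda,1-\theta}(f_{G,\zeta})\le\Psi_{\nu_\lambda,1+\theta}(f_{G,\zeta'})+O(b/s).$$

By (2), *every locally finite vague limit of $\nu_\lambda$ with infinite mass is balanced on $\mathcal H_\kappa\times Y$.*

We first apply this to functions with one nearly flat direction, such as the Cigar function tested in [1].

**Lemma 8.** *If $\epsilon<1$ and $\kappa=\infty$, then $c\lesssim b^{d-1}$.*

*Proof.* Suppose that $c^{1/(d-1)}/b\to\infty$ along a subsequence. Cover $\mathbb B$ by at most $1/(2c)$ balls of radius $O(c^{1/d})$. One of them has $D$-mass at least $2c$. After a rotation, its center lies on the axis $\mathbb Re_d$. Let $P=I-e_de_d^T$. By (9), $\Phi(f_{P,0})\to0$.

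By Lemma 6 and the intermediate value theorem, there is $y_\lambda\perp e_d$ with $|y_\lambda|\le\epsilon/2$ and

$$s^2:=\Phi(f_{P,y_\lambda})=\max\Big\{\Phi(f_{P,0}),\ \frac{\epsilon^2}8(c/2)^{2/(d-1)}\Big\}.$$

Then $s\to0$ and $b/s\to0$. Rescale with $M_\lambda=sP+e_de_d^T$. All the measures $\nu_\lambda$ are supported in the slab $|\xi_d|\le1$.

For fixed $\zeta\perp e_d$, (11) gives $\Phi(f_{P,y_\lambda+s\zeta})=s^2(1+o(1))$. By (9) and (10), eventually

$$\nu_\lambda(|P\xi-\zeta|\le1/2)<2,\qquad\nu_\lambda(|P\xi-\zeta|\le2)\ge1/4.$$

So a subsequence converges vaguely to a locally finite measure $\nu$ of infinite mass on the slab. It is balanced on $\mathcal H_\infty\times\{|\zeta_d|<\epsilon/2\}$.

By Lemma 3, every closed ellipsoid of volume $\omega_d\rho^d$ centered in $e_d^\perp$ has $\nu$-mass at least 1. The cylinder $|P\xi|\le1$ contains arbitrarily many disjoint such ellipsoids, taken long and thin. It therefore has infinite mass. This is impossible, since it meets the slab in a compact set. ∎

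**Lemma 9.** *If $\epsilon=1$ and $1<\kappa\le\infty$, then $c\lesssim b^{d-1}/\Lambda$.*

*Proof.* We first show that, for some constant $C_0$,

$$\Phi(f_{I,e})\le C_0b^2\qquad\text{for all unit vectors }e. \tag{12}$$

Otherwise, along a subsequence and after rotations, $e=-e_d$ and $s^2=\Phi(f_{I,e})$ satisfies $b/s\to0$. On $\mathbb B$ we have $|x-e|^2\le2e\cdot(e-x)$. Averaging over the selected points gives $s^2\le2b$, so $s\to0$.

Rescale with $x=e+s\xi$. The measures $\nu_\lambda$ are supported in $\{\xi_d\ge0\}$. For each $\zeta$ with $\zeta_d>0$, the point $e+s\zeta$ eventually lies in $\mathbb B$, and (9)–(11) give

$$\nu_\lambda(|\xi-\zeta|\le1/2)<2,\qquad\nu_\lambda(|\xi-\zeta|\le2)\ge1/4.$$

We obtain a locally finite limit $\nu$ of infinite mass on the closed half-space, balanced on $\mathcal H_\kappa\times\{\zeta_d>0\}$.

Let $h_0=\inf\{\xi_d:\xi\in\operatorname{supp}\nu,\ \xi_d>0\}$. Take $G=\operatorname{diag}(1,\dots,1,\beta)$ with $1/\kappa<\beta\le1$. By Lemma 3, the vertical semi-axis of $E_G$ is $h=\rho\beta^{-(d-1)/(2d)}$, and a selection at $\zeta$ has mean height $\zeta_d>0$. This selection charges positive heights not exceeding $\zeta_d+h$. Letting $\zeta_d\downarrow0$ gives $h_0\le h$.

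On the other hand, $\int_{\zeta+E_G}\xi_d\,d\nu\le\zeta_d$. By Fatou's lemma, $\nu$ has no mass at positive height in any open ellipsoid $\zeta+E_G$ with $\zeta_d=0$. These ellipsoids cover $\{0<\xi_d<h\}$, so $h_0\ge h$. Thus $h=h_0$ for every $\beta$, which is false. This proves (12).

By (10) and (12), every point of the unit sphere has $D$-mass at least $c/4$ within distance $O(b)$. There are $\gtrsim b^{1-d}$ disjoint neighborhoods of this kind, so $c\lesssim b^{d-1}$. This settles the case $\kappa<\infty$.

Now let $\kappa=\infty$. Choose a constant $N$ so large that

$$w:=b\sqrt{2(C_0+2N+1)}\le Nb/4.$$

For a unit vector $e$ and $Nb\le t\le1/2$, put $H=I-ee^T+(Nb/t)^2ee^T$. Since $H\preceq I$, (12) gives $\Phi(f_{H,e})\le C_0b^2$. Then (11) gives $\Phi(f_{H,(1-t)e})\le(C_0+2N)b^2$. By (10), the ellipsoid $\{f_{H,(1-t)e}\le w^2\}$ has $D$-mass at least $c/4$.

Its semi-axes are at most $wt/(Nb)\le t/4$. It therefore lies in the shell $3t/4\le1-|x|\le5t/4$, and within an angle $O(b)$ of $e$. Varying $e$, we find $\gtrsim b^{1-d}$ disjoint such ellipsoids in this shell. The shells with $t=2^{-j}$ are disjoint, and there are $\gtrsim\log(1/b)\gtrsim\log\lambda$ of them. Hence $c\,b^{1-d}\log\lambda\lesssim1$. ∎

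*Proof of Theorem 7.* **Lower bounds.** By (7) and Lemmas 8 and 9,

$$b^2\gtrsim\frac1\lambda\Big(\frac\Lambda{b^{d-1}}\Big)^{1-2/d}.$$

Since $2+(d-1)(1-2/d)=2/\gamma$, this is the claimed bound.

**Upper bounds.** Now set

$$b^2=(\Lambda^{1-2/d}/\lambda)^\gamma,\qquad\mu=\lceil\lambda b^{d-1}/\Lambda\rceil.$$

Then $\mu\asymp(b\Lambda)^{-2/d}$, $c\asymp b^{d-1}/\Lambda$ and $c^{2/d}/\mu\asymp b^2$. By (4), the event $T>2c$ contributes $o(b^2)$ to (3).

Each distribution below has a density $p\gtrsim1$ on $\mathbb B$. For $t\le2c$, the $t$-selection is the restriction of $D$ to an ellipsoid $E=\{f_{H,y}\le a^2\}$ with $a\leq2$. Since $E\supset B(y,a)$, we have $a^d\lesssim c$. So the second term of (3) is $O(b^2)$. It remains to prove that

$$|m(t)-y|_H\lesssim b.$$

The left side is always at most $a$, so we may assume $a>b$. Let $\ell$ be the longest semi-axis of $E$. By convexity,

$$\operatorname{vol}(E\cap B(y,\ell'))\gtrsim a^{d-1}\ell'\qquad(a\le\ell'\le\ell). \tag{13}$$

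*The case $\epsilon<1$.* Take $D$ uniform. If $\ell\le1-\epsilon$, then $m(t)=y$. Otherwise, since $a\to0$, (13) applies with $\ell'=1-\epsilon$. It gives $a^{d-1}\lesssim c$, so $a\lesssim b$.

*The case $\epsilon=1$.* Put $\delta(x)=b+1-|x|$. Take $p(x)$ proportional to $1+v(\delta(x))$, where

$$v(\delta)=b^{1/2}\delta^{-3/2}\ \text{ if }\kappa<\infty,\qquad v(\delta)=\frac1{\Lambda\delta}\ \text{ if }\kappa=\infty.$$

The normalizing constant is $\asymp1$, and $|\nabla\log p(x)|\le3/(2\delta(x))$ almost everywhere. From now on, write $\delta=\delta(y)$.

If $a\ge\delta/2$, then $\delta(x)\le3a$ on $B(y,a)\cap\mathbb B$, so $c\gtrsim a^dv(3a)$. For both choices of $v$, this gives $a\lesssim b$.

If $a<\delta/2$, then $\delta>2b$ and $B(y,\delta/2)\subset\mathbb B$. With $\ell'=\min(\ell,\delta/2)$, we have

$$|m(t)-y|_H\lesssim a\ell'/\delta,\qquad c\gtrsim a^{d-1}\ell'\,v(\delta).$$

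The second bound follows from (13). The first is immediate when $\ell>\delta/2$. When $\ell\le\delta/2$, it holds because $E$ is symmetric about $y$, while $p\asymp p(y)$ and $|p-p(y)|\lesssim p(y)\ell/\delta$ on $E$.

For $\kappa=\infty$, the second bound reads $a^{d-1}\ell'/\delta\lesssim b^{d-1}$. As $\ell'/\delta\le1$, it implies $a\ell'/\delta\lesssim b$.

For $\kappa<\infty$, we have $a\le\ell'\le a\sqrt\kappa$, and the second bound reads $(a/b)^d\lesssim(\delta/b)^{3/2}$. Hence $a\ell'/\delta\lesssim b(\delta/b)^{3/d-1}\le b$. ∎

Placing the points deterministically does not remove the curse of dimensionality.

**Corollary 10.** *Let $d\geq3$. On each of the three classes of Theorem 7, the $\mu$-best average has worst-case regret $\gtrsim\lambda^{-2/(d-1)}$, for every choice of $\lambda$ deterministic points in $\mathbb B$ and every $\mu$.*

*Proof.* Take nearly optimal designs with worst-case regret $b^2$. We may assume $b\to0$, and then $c\to0$ by Theorem 1. If $D$ is the empirical distribution, then $\Phi=\Psi_{D,c}$, so (8) holds with $\theta=0$. The proofs of Lemmas 8 and 9 use independence only through (8), except that the factor $\Lambda$ is not needed here. They give $1/\lambda\le c\lesssim b^{d-1}$. ∎

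## 3 Examples

The examples below are exact calculations; no simulations were run.

### 3.1 Exceeding the threshold on the sphere function

The assumption $\kappa>1$ in Theorem 1 is necessary.

**Proposition 11.** *Let $d=3$ and $\epsilon=2/\sqrt{31}$. There is a distribution on $\mathbb B$ whose regret on $\mathcal Q(\epsilon,1)$ is $O(1/\lambda)$ with $\mu=\lfloor8\lambda/27\rfloor$, although $8/27>(1-\epsilon)^3$.*

*Proof.* Rescale so that the samples lie in the ball of radius $\sqrt{31}/4$ and $|y|\le1/2$. Let $D$ be uniform on the two discs

$$\{x_3=\pm\tfrac12,\ x_1^2+x_2^2\le\tfrac{27}{16}\},$$

whose total area is $27\pi/8$. The ball of center $y$ and squared radius $y_3^2+3/4$ cuts the two planes in discs of squared radii $\frac12\pm y_3$. These lie in the support of $D$: the concave function $\sqrt{1/4-z^2}+\sqrt{1/2+z}$ has its maximum $3\sqrt3/4$ at $z=1/4$.

The two sections have total area $\pi$ and centroid $y$. Hence $m(8/27)=y$. Near $t=8/27$, the function $m$ is Lipschitz uniformly in $y$, since the selections are nested and bounded. As $\mathbb E(T-8/27)^2=O(1/\lambda)$, formula (3) gives the regret bound. Finally, $\epsilon>1/3$. ∎

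### 3.2 Orders of magnitude

In dimension $25$, a condition number of $2$ already forces $c<2^{-12}$, however small $\epsilon>0$ is. With samples confined to a fixed ball, the rule $\mu=\lambda/1.1^d$ of [1] can have vanishing regret on $\mathcal Q(\epsilon,\kappa)$ in this dimension only if $\kappa<1.1^{25/12}\approx1.22$.

For the first two classes of Theorem 7, the rates in the dimensions tested in [1] are as follows.

| $d$ | Single parent, uniform sampling | Best i.i.d. averaging | Order of $\mu$ attaining it |
|---|---|---|---|
| 3 | $\lambda^{-2/3}$ | $\lambda^{-3/4}$ | $\lambda^{1/4}$ |
| 25 | $\lambda^{-2/25}$ | $\lambda^{-2/24.08}$ | $\lambda^{1/301}$ |
| 200 | $\lambda^{-2/200}$ | $\lambda^{-2/199.01}$ | $\lambda^{1/19901}$ |

## 4 Conclusion

For quadratics with condition number at most $\kappa\in(1,\infty)$ and an optimum of norm at most $\epsilon\in(0,1)$, no way of sampling the ball admits a larger selection rate than uniform sampling does. For i.i.d. samples and $d\ge3$, we found the optimal constant in the regret, which is that of [1] when $\epsilon\ge\max(1/2,2/d)$. Without the margin, or without the bound on $\kappa$, the best i.i.d. averaging behaves like a single parent in dimension $d-1+2/d$. Thus, for $d\geq3$ and a prescribed $\mu$, no choice of sampling distribution removes the need for a bound on $\epsilon$ on these classes.

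**Further work.** Our lower bounds do not cover unequal weights or a data-dependent $\mu$, such as the convex hull rule of [1]. We have not determined the largest selection rate for $\kappa=1$. For deterministic samples, we do not know whether the exponent in Corollary 10 is sharp.
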